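# Finite-State Steers Are Integer Powers of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model (LM) can be steered by linearly transforming its output word embeddings. Han et al. (2024) justify this with a theorem on hidden Markov models (HMMs): certain changes of style are linear steers. We ask the converse: which steers turn an HMM into another HMM? We answer this for almost every HMM and for every analytic change of its output head. For a mixing HMM $P$ with $n$ states, the steered model is an HMM exactly when it samples whole texts in proportion to $P^k$ times a weight for each word, where $k$ is a non-negative integer. It then needs exactly $\binom{n+k-1}{k}$ states. Every other steer needs a number of states exponential in the text length. For linear steers, this gives a converse to the theorem of Han et al. For the softmax steer used in practice, an arbitrarily small steering value generically produces the largest possible Hankel rank.

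## 1 Introduction

Many methods for controlling an LM freeze its body and change only its last step. In that step, a context vector $\mathbf c$ is matched with the output embedding $\mathbf e_o$ of each word $o$ in a vocabulary $\mathcal V$. LM-Steer (Han et al., 2024) inserts a matrix $W$ and a steering value $\epsilon$, and samples from

$$Q(o\mid \mathbf c)\propto \exp\big(\mathbf c^\top (I+\epsilon W)\mathbf e_o\big).\tag{1}$$

Its motivation comes from HMMs. Han et al. model a style as an initial state distribution and replace the softmax by a linear readout. Under assumptions on the state representations, they show that a change of style is a linear map of the embeddings.

That argument goes from styles to steers. A user goes the other way, learning $W$ and reading the output as a new style. A minimal requirement for this reading is that the output still comes from *some* HMM, with any parameters and any finite number of states. In this work, we determine when it does.

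We obtain a **complete classification** that covers all analytic output heads. Although these heads form an infinite-dimensional family, the finite-state ones are **quantized**. They are described by an integer exponent, a weight for each word and a reweighting of persistent styles. For mixing HMMs there is an **exponential gap** between these steers and all others. A generic LM-Steer has **maximal rank**: it turns even a two-state HMM into a model whose first $2L$ words require $|\mathcal V|^L$ states.

## 2 Related Work

**Theory of Steering.** The closest result is Theorem 1 of Han et al. (2024), which gives a sufficient condition for linear readouts. Wei et al. (2021) study head tuning on HMM data for downstream classification. Taimeskhanov and Garreau (2026) analyze token frequencies under additive steering. Shai et al. (2024) find that transformers trained on HMMs represent the posterior over hidden states, which supports our model of the context vector.

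**Power and Weighted Distributions.** Karan and Du (2025) sample from powers of a text distribution and show that temperature sampling is a different operation. Weng et al. (2025) use the tractability of HMMs under per-word weights for controlled generation. Integer powers are classically handled by tensor products (Breitner and Skorski, 2017), and weighted automata can be normalized locally (Cotterell et al., 2023). So it is essentially known that the steers on our list are finite-state. Our contribution is that the list is complete, together with lower bounds for everything outside it. We know of no earlier result of either kind.

**Techniques.** The Hankel rank bound for HMMs is classical (Carlyle and Paz, 1971). Expansion at an attracting fixed point goes back to Koenigs (1884); Ishikawa (2026) uses related local arguments for weighted composition operators. Lemma 5 adapts a martingale argument of Guivarc'h and Raugi (1985), also used by Benoist et al. (2019). Bounding a dimension by an order of vanishing, as in Appendix D, is an idea of Siegel (1955).

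## 3 Power Steers: Finding All Finite-State Steers

Consider an HMM with $n\ge2$ states, initial row vector $\pi$, transition matrix $T$ and emission matrix $B$. Let $\mathbf p_o$ be the column of $B$ for the word $o$. Put $D_o=\operatorname{diag}(\mathbf p_o)$ and $M_o=D_oT$. For a text $w=w_1\cdots w_L$, put $M_w=M_{w_1}\cdots M_{w_L}$, so that $P(w)=\pi M_w\mathbf 1$.

Let $\Delta$ be the closed simplex of distributions over states, which we call *beliefs*. Reading $w$ updates a belief $x$ to

$$x*w=\frac{xM_w}{xM_w\mathbf 1}.$$

At belief $x$, the HMM predicts $o$ with probability $x\mathbf p_o$.

A **steer** replaces these predictions by any functions $q_o(x)$ that are real-analytic near $\Delta$, are positive on $\Delta$, and sum to one. This includes linear heads, softmax heads and neural networks with analytic activations. Put

$$Q_x(v)=\prod_t q_{v_t}(x*v_{<t}).$$

The steered model is $Q=Q_\pi$.

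Let $r_L$ be the rank of the Hankel matrix $\big(Q(v\mid w)\big)$, whose rows are all prompts $w$ and whose columns are the continuations $v\in\mathcal V^L$. An HMM that reproduces these continuation laws needs at least $r_L$ states, even if each prompt may choose its own initial distribution.

**Assumption 1.**

1. $\pi$ and $B$ have positive entries.
2. $T$ is invertible.
3. For some two words $a,b$, the ratios $\delta_s=B(s,a)/B(s,b)$ are multiplicatively independent: $\prod_s\delta_s^{m_s}=1$ with integers $m_s$ only if all $m_s=0$.

We make this assumption throughout. It holds for almost every HMM (Appendix E). We call the HMM *mixing* if some power of $T$ has only positive entries.

A **power steer** of degree $k\in\{0,1,2,\dots\}$ is a steer of the form

$$q_o(x)=\lambda_o\,\frac{h(xM_o)}{h(x)},\tag{2}$$

where $\lambda_o>0$ and $h$ is a form (a homogeneous polynomial) of degree $k$ that is positive on $\Delta$. With $\lambda_w=\prod_t\lambda_{w_t}$, the product defining $Q_x$ telescopes:

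$$Q_x(w)=\lambda_w\,\frac{h(xM_w)}{h(x)}.\tag{3}$$

Thus $Q(w)$ is within constant factors of $P(w)^k\lambda_w$.

**Theorem 1.** *(Informal) A steered model is an HMM if and only if the steer is a power steer. For a mixing HMM, these models are exactly the long-text limits of the distributions proportional to $P(w)^k\lambda_w$.*

The formal statement is in Appendix A and its proof is in Appendix B.

## 4 Steering Hidden Markov Generation

We now apply the classification to the steers of Han et al. Proofs are in Appendix C.

### 4.1 Linear Steers

In the linear model of Han et al., after a change of basis, the context vector is the belief and the embedding of $o$ is $\mathbf p_o$. A matrix $W$ with all $W\mathbf p_o$ positive gives the steer

$$q_o(x)=\frac{xW\mathbf p_o}{xW\mathbf 1}.\tag{4}$$

**Corollary 2.** *Suppose that $|\mathcal V|>n$ and any $n$ of the $\mathbf p_o$ are linearly independent. The steer (4) gives an HMM if and only if $W$ has rank one, or $W=\operatorname{diag}(\mathbf h)$ with $T\mathbf h=\mathbf h$.*

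A rank-one steer ignores the context. For the other case, suppose that $T$ is block diagonal, with one mixing block per style. Then $\mathbf h$ is constant on each block, and $Q$ is the original HMM started from $\pi'\propto\pi\operatorname{diag}(\mathbf h)$. So changes of initial style, the mechanism found by Han et al., are the only linear steers that use the context and stay finite-state.

### 4.2 Softmax Steers

Take a softmax LM of any architecture that computes $P$ and whose embedding differences span the embedding space. We can write $W\mathbf e_o=\sum_jA'_{oj}\mathbf e_j$ with $\sum_jA'_{oj}=0$. The logit $\mathbf c^\top\mathbf e_j$ equals $\log(x\mathbf p_j)$ plus a term independent of $j$. Hence (1) becomes

$$q_o(x)\propto\prod_{j\in\mathcal V}(x\mathbf p_j)^{A_{oj}}\tag{5}$$

with $A=I+\epsilon A'$. Below, $A$ may be any real matrix with equal row sums. Sampling at temperature $1/\beta$ is the case $A=\beta I$.

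**Corollary 3.** *Suppose that the $\mathbf p_o$ are pairwise non-parallel. The steer (5) gives an HMM if and only if $Q=P$ or $Q$ is uniform.*

Typically the failure is as large as possible.

**Theorem 4.** *Suppose that the vectors $M_w\mathbf 1$, for nonempty $w$, are pairwise non-parallel, as holds for almost every HMM. Suppose that no two rows of $A$ differ by an integer vector. Then the steer (5) has*

$$r_L=|\mathcal V|^L\quad\text{for every }L.$$

*Moreover, for almost every $\pi$, the square matrix $\big(Q(wv)\big)_{w,v\in\mathcal V^L}$ is invertible for every $L$. Any HMM with the same law on the first $2L$ words then has at least $|\mathcal V|^L$ states.*

If the vectors $W\mathbf e_o$ are distinct, the condition on $A$ holds for all $\epsilon$ outside a discrete set, including all sufficiently small $\epsilon\ne0$. For temperature sampling it holds whenever $\beta$ is not an integer.

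### 4.3 Continuous Control

Steering is usually turned on gradually. The degree $k$ is an integer, so it cannot follow such a change.

**Corollary 5.** *Suppose that $|\log q_o(x)-\log x\mathbf p_o|<\frac14|\log(\delta_1/\delta_2)|$ for all $o$ and all $x\in\Delta$. If $Q$ is an HMM, then $Q(w)=\lambda_w\,\pi M_w\mathbf h$ for some positive $\lambda$ and $\mathbf h$.*

Han et al. contrast LM-Steer with a *soft word blacklist*, which gives each word a fixed weight. Corollary 5 says that every weak finite-state steer is such a blacklist, normalized over whole texts and possibly combined with a reweighting of styles.

## 5 All Other Steers Are Far from Finite-State

The next two results hold for arbitrary analytic heads. Proofs are in Appendix D.

**Theorem 6.** *If the HMM is mixing and $q$ is not a power steer, there is $c>0$ such that $r_L\ge2^{cL}$ for all large $L$.*

In particular, unbounded polynomial growth never occurs.

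| Steer of a generic mixing HMM | $r_L$ for large $L$ |
|---|---|
| Unsteered, or blacklist normalized over whole texts | $n$ |
| Power steer of degree $k$ | $\binom{n+k-1}{k}$ |
| Any other steer | at least $2^{cL}$ |
| LM-Steer with distinct $W\mathbf e_o$ and small $\epsilon\neq0$ | $\lvert\mathcal V\rvert^L$ |

The difference is also visible in a single sampled text.

**Theorem 7.** *Under the hypotheses of Theorem 6, fix $m\ge1$. There is $c>0$ such that, for all large $L$, some set $\mathcal E\subset\mathcal V^L$ satisfies $Q(\mathcal E)\ge1-e^{-cL}$, while $R(\mathcal E)\le e^{-cL}$ for every HMM $R$ with at most $m$ states.*

By the data processing inequality, the per-word KL divergence from $Q$ to the best $m$-state HMM stays bounded away from zero as $L\to\infty$.

## 6 Conclusions

We determined every analytic output head that keeps a generic HMM finite-state. Such a head can raise the text distribution to an integer power, weight individual words, and reweight persistent styles. On a mixing HMM, every other head causes exponential rank growth, and a generic LM-Steer attains the maximum. The HMM account of steering therefore describes a small, explicit part of what steers can do.

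## Limitations

The head must be an analytic function of the belief. This excludes truncated decoding, ReLU heads, and context vectors that store further information. Under the hypothesis of Corollary 3, a softmax LM that computes $P$ exactly needs width at least $|\mathcal V|-1$. Formula (5) also covers narrower LMs whose context vector is a linear function of the log-odds of $P$. Theorem 7 does not quantify how the error decreases with $m$, and moderately large HMMs may still approximate $Q$ well. We report no experiments.

## A Formal Statement of Theorem 1

Given $k$ and positive weights $\lambda$, define an operator on forms of degree $k$ by

$$(\mathcal Lh)(x)=\sum_o\lambda_oh(xM_o).$$

A form $h$ that is positive on $\Delta$ defines a steer through (2) exactly when $\mathcal Lh=h$.

**Theorem 8.** *Under Assumption 1, the following are equivalent for a steer $q$:*

*(i) $\sup_Lr_L<\infty$;*

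*(ii) $Q$ is an HMM with finitely many states;*

*(iii) $q$ is a power steer.*

*Power steers have the following description.*

*(a) The form $h$ has non-negative coefficients. Its number of monomials equals both $\sup_Lr_L$ and the least number of states of an HMM for $Q$.*

*(b) Let $k\ge1$, and let $T$ be block diagonal with mixing blocks. Let $\rho_j$ and $h_j$ be the Perron root and Perron eigenform of $\mathcal L$ on forms in the variables of block $j$. Power steers with parameters $(k,\lambda)$ exist exactly when all $\rho_j=1$. They are given by $h=\sum_jc_jh_j$ with arbitrary $c_j>0$.*

*(c) Let the HMM be mixing. Each $k\ge0$ and each positive $\lambda$, taken up to a common factor, give exactly one power steer. It needs exactly $\binom{n+k-1}{k}$ states, and*

$$Q(w)=\lim_{L\to\infty}\frac{\sum_{|v|=L-|w|}P(wv)^k\lambda_{wv}}{\sum_{|u|=L}P(u)^k\lambda_u}.$$

## B Proof of Theorem 8

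The implication (ii) ⇒ (i) is the Hankel rank bound. For the rest, we first show that reachable beliefs determine analytic functions. We then show that finite rank forces the head to be rational, and read off $h$ as a common denominator. Finally, we build an HMM from $h$.

Functions on $\Delta$ are extended by $f(x)=f(x/x\mathbf 1)$. We write $\iota_s$ for the vertices of $\Delta$, and put $\kappa=\min_{o,\,x\in\Delta}q_o(x)>0$.

### B.1 Reachable Beliefs

**Lemma 1.** *A polynomial in the entries of a matrix that vanishes at every $M_w$ vanishes at every diagonal matrix.*

*Proof.* The Zariski closure $G$ of $\{M_w\}$ in $GL_n(\mathbb C)$ is a monoid. For $g\in G$, the descending chain of closed sets $g^tG$ stabilizes, so $gG=G$. Hence $G$ is a group, and it contains all powers of $M_aM_b^{-1}=\operatorname{diag}(\delta)$.

Let $c_\alpha$ be the coefficients of the polynomial restricted to diagonal matrices. Then $\sum_\alpha c_\alpha(\delta^\alpha)^t=0$ for all $t$. The numbers $\delta^\alpha$ are distinct by Assumption 1.3, so all $c_\alpha=0$. ∎

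**Lemma 2.** *There are a text $u$, a point $\ell\in\Delta$, and a basis $\mathbf y_0,\dots,\mathbf y_{n-1}$ of $\mathbb C^n$ with $\mathbf y_0\ge0$ and $\ell\mathbf y_0>0$, such that the coordinates $z_i=x\mathbf y_i/x\mathbf y_0$, $1\le i<n$, satisfy*

$$z(\ell)=0,\qquad z_i(x*u)=\mu_iz_i(x),\qquad0<|\mu_i|<1.$$

*Proof.* The discriminant of the characteristic polynomial of $M^{n!}$ is nonzero at $M=\operatorname{diag}(1,\dots,n)$. By Lemma 1, it is nonzero at some $M_w$. Let $u$ consist of $n!$ copies of $w$. Then $M_u$ has distinct nonzero eigenvalues.

By Perron–Frobenius theory, each eigenvalue of $M_w$ of maximal modulus is the spectral radius times a root of unity of order at most $n$. So $M_u$ has a single eigenvalue of maximal modulus. Let $\ell$ and $\mathbf y_0$ be its non-negative left and right eigenvectors, and let the other $\mathbf y_i$ be the remaining right eigenvectors. ∎

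**Lemma 3.** *Let $x^0\in\Delta$ have positive entries and let $f$ be analytic near $\Delta$. If $f(x^0*w)=0$ for all $w$, then $f=0$ on $\Delta$.*

*Proof.* Expand $f=\sum_\alpha c_\alpha z^\alpha$ at $\ell$, and put $f_\gamma=\sum_{\mu^\alpha=\gamma}c_\alpha z^\alpha$. Each $f_\gamma$ is a polynomial, because the $\mu^\alpha$ are nonzero and tend to zero.

Fix $z=z(x^0*w)$. Choose $t_0$ so that $\mu^{t_0}z$ lies in a polydisc of absolute convergence. For $|\zeta|<1$,

$$0=\sum_{t\ge0}\zeta^tf(\mu^{t_0+t}z)=\sum_\gamma\frac{\gamma^{t_0}f_\gamma(z)}{1-\gamma\zeta}.$$

The right side is meromorphic on $\mathbb C$, so all its residues vanish. Thus $f_\gamma(z)=0$ for every $\gamma$.

The homogenization of $f_\gamma$ therefore vanishes at every $x^0M_w$. By Lemma 1, it vanishes at $x^0D$ for every diagonal $D$, hence everywhere. So $f$ vanishes near $\ell$, and on $\Delta$ by analytic continuation. ∎

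Define

$$(S_vf)(x)=Q_x(v)f(x*v),\qquad\mathcal H_L=\operatorname{span}_{\mathbb C}\{S_v1:|v|=L\},\qquad\mathcal H=\bigcup_L\mathcal H_L.$$

We have $S_uS_v=S_{uv}$. Each $S_v$ is injective on analytic functions, because $M_v$ is invertible. The spaces $\mathcal H_L$ increase with $L$, because $\sum_oS_o1=1$. Since $Q(v\mid w)=(S_v1)(\pi*w)$, Lemma 3 gives

$$r_L=\dim\mathcal H_L.\tag{6}$$

### B.2 Finite Rank Forces a Power Steer

**Lemma 4.** *If $\dim\mathcal H<\infty$, then $q$ is a power steer.*

*Proof.* We first show that $\mathcal H$ consists of rational functions. Work near $\ell$ in the coordinates of Lemma 2, and write $g(z)=Q_x(u)$. The product

$$\varphi(z)=\prod_{t\ge0}\frac{g(\mu^tz)}{g(0)}$$

converges near $0$ to a holomorphic function without zeros. It satisfies $g(z)\varphi(\mu z)=g(0)\varphi(z)$. Therefore

$$(S_uf/\varphi)(z)=g(0)\,(f/\varphi)(\mu z).$$

So the finite-dimensional space $\mathcal H/\varphi$ is invariant under $F(z)\mapsto F(\mu z)$. Let $\chi$ be the characteristic polynomial of this map. For $F=\sum_\alpha F_\alpha z^\alpha$ in the space, Cayley–Hamilton gives $\chi(\mu^\alpha)F_\alpha=0$. Only finitely many $\alpha$ have $\chi(\mu^\alpha)=0$, so $F$ is a polynomial. As $1\in\mathcal H$, each $f=(f/\varphi)/(1/\varphi)$ in $\mathcal H$ is rational near $\ell$, and hence on $\Delta$.

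The space $\mathcal H$ has a basis of real functions. Taking their least common denominator, write $\mathcal H=U/h$, where $h$ is a real form of some degree $k$ and $U$ is a space of forms of degree $k$. Since $1\in\mathcal H$, we have $h\in U$. So the members of $U$ have no common factor.

Next, $h$ has no zero on $\Delta$. Otherwise, some irreducible factor $h_1$ over $\mathbb C$ vanishes at a point $x^0\in\Delta$. Each $p\in U$ equals $fh$ with $f$ holomorphic near $x^0$. So $p$ vanishes on a nonempty open subset of the irreducible complex hypersurface $\{h_1=0\}$. Such a subset is Zariski dense in the hypersurface, so $h_1$ divides every $p\in U$, a contradiction. We may thus take $h>0$ on $\Delta$.

Finally, put $\Lambda_o(x)=q_o(x)h(x)/h(xM_o)$. This is rational, since $q_o\in\mathcal H$. The inclusion $S_o\mathcal H\subset\mathcal H$ says that $\Lambda_o(x)p(xM_o)$ is a polynomial for every $p\in U$. As $M_o$ is invertible, the forms $p(xM_o)$ have no common factor. So $\Lambda_o$ is a polynomial. It is homogeneous of degree zero and positive on $\Delta$, so it is a positive constant. This is (2). ∎

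### B.3 Power Steers Are HMMs

Let $q$ be a power steer, normalized so that $h(\pi)=1$. A form that is positive on $\Delta$ can have negative coefficients in general. The next lemma rules this out here.

**Lemma 5.** *If $k\ge1$, then $h$ is an average of forms $(x\mathbf y)^k$ with $\mathbf y\ge0$. If $T$ is block diagonal, each $\mathbf y$ is supported in one block. In particular, $h$ has non-negative coefficients, and $h^{1/k}$ is convex on the non-negative orthant.*

*Proof.* Sample a text from $Q$, and let $w^t$ be its first $t$ words. The matrices $Z_t=M_{w^t}/h(\pi M_{w^t})^{1/k}$ lie in

$$\mathcal Z=\{Z\ge0:h(\pi Z)=1\}.$$

This set is compact, because $\pi$ is positive and $h>0$ on $\Delta$. Let $\nu$ be a weak limit point of the laws of $Z_t$.

Fix $x\ge0$. By (3) and $\mathcal Lh=h$, the process

$$Y_t=h(xZ_t)=\frac{h(xM_{w^t})}{h(\pi M_{w^t})}$$

is a bounded martingale with mean $h(x)$. Hence $h(x)=\int h(xZ)\,d\nu(Z)$.

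Any fixed text $v$ follows $w^t$ with conditional probability at least $\kappa^{|v|}$. Therefore

$$\kappa^{|v|}\,\mathbb E\left(\frac{h(xZ_tM_v)}{h(\pi Z_tM_v)}-h(xZ_t)\right)^2\le\mathbb E(Y_{t+|v|}-Y_t)^2\longrightarrow0.$$

The expression in parentheses is continuous on $\mathcal Z$. So every $Z$ in the support of $\nu$ satisfies

$$h(xZM_v)=h(xZ)\,h(\pi ZM_v)\quad\text{for all }x\ge0\text{ and all }v.$$

By Lemma 1, we may replace $M_v$ by $\operatorname{diag}(\iota_s)$. Choose $s$ with $(\pi Z)_s>0$ and cancel $h(\iota_s)>0$. This gives

$$h(xZ)=\big((xZ)_s/(\pi Z)_s\big)^k.$$

So $h(xZ)=(x\mathbf y)^k$, where $\mathbf y$ is a positive multiple of a column of $Z$. If $T$ is block diagonal, so is $Z$. Convexity follows from Minkowski's inequality. ∎

*Proof of (iii) ⇒ (ii) and of (a).* Write $h=\sum_{\alpha\in\mathcal I}h_\alpha x^\alpha$ with all $h_\alpha>0$. Define $\tau_{\alpha\beta}\ge0$ by $(xT)^\beta=\sum_\alpha x^\alpha\tau_{\alpha\beta}$, and put $b_\alpha=\sum_o\lambda_o\mathbf p_o^\alpha>0$. The equation $\mathcal Lh=h$ reads

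$$h_\alpha=b_\alpha\sum_{\beta\in\mathcal I}\tau_{\alpha\beta}h_\beta,$$

with $h_\alpha=0$ outside $\mathcal I$. In particular, $\tau_{\alpha\beta}=0$ when $\alpha\notin\mathcal I$ and $\beta\in\mathcal I$. The following parameters are therefore stochastic on the state set $\mathcal I$:

$$\pi'(\alpha)=h_\alpha\pi^\alpha,\qquad B'(\alpha,o)=\frac{\lambda_o\mathbf p_o^\alpha}{b_\alpha},\qquad T'(\alpha,\beta)=\frac{b_\alpha\tau_{\alpha\beta}h_\beta}{h_\alpha}.$$

The row vector $F(x)=(h_\alpha x^\alpha)_{\alpha\in\mathcal I}$ satisfies $F(x)M'_o=\lambda_oF(xM_o)$. Hence $\pi'M'_w\mathbf 1=\lambda_wh(\pi M_w)=Q(w)$, and $Q$ is an HMM with $|\mathcal I|$ states.

For minimality, (3) shows that $h\mathcal H$ is spanned by the forms $h(xM_v)$. By Lemma 1, a linear functional that kills all of them also kills $h(xD)$ for every diagonal $D$. It then kills each $x^\alpha$ with $\alpha\in\mathcal I$. Thus $\dim\mathcal H\ge|\mathcal I|$. ∎

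*Proof of (b) and (c).* We have $(\mathcal L^tf)(x)=\sum_{|w|=t}\lambda_wf(xM_w)$. On forms in the variables of one mixing block, $\mathcal L$ is therefore a primitive non-negative matrix in the monomial basis.

By Lemma 5, $h$ is a sum of forms with non-negative coefficients, one for each block. Each is nonzero, because $h$ is positive at the vertices, and each is fixed by $\mathcal L$. The Perron–Frobenius theorem gives $\rho_j=1$ and $h=\sum_jc_jh_j$. Conversely, when all $\rho_j=1$, every such sum is positive on $\Delta$ and fixed by $\mathcal L$. This proves (b).

With a single block, exactly one rescaling of $\lambda$ makes the Perron root equal to one. The Perron eigenform contains every monomial of degree $k$, which gives the state count. With $f=(x\mathbf 1)^k$, the ratio in (c) equals

$$\lambda_w\,(\mathcal L^{L-|w|}f)(\pi M_w)\big/(\mathcal L^Lf)(\pi).$$

Since $\mathcal L^tf$ tends to a positive multiple of $h$, the limit is $Q(w)$ by (3). ∎

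## C Proofs for Section 4

We use *uniqueness of exponents*: if $p_i$ are pairwise non-proportional irreducible polynomials and a local branch of $\prod_ip_i^{\theta_i}$ is constant, then all $\theta_i=0$. Indeed, $\sum_i\theta_i\,dp_i/p_i=0$, so $p_i$ divides $\theta_i$ times each of its own partial derivatives.

**Lemma 6.** *Let $q$ be a power steer. Suppose that, on the positive orthant, $q_a/q_b$ is a finite product of real powers of linear forms with positive coefficients. Then $k\le1$.*

*Proof.* Suppose that $k\ge2$, and put $g(x)=h(xT)$. Then $q_a/q_b$ is a constant multiple of $g(xD_a)/g(xD_b)$.

Factor $g=g_1g_2$, where $g_1$ collects all irreducible factors proportional to linear forms with positive coefficients. Positive diagonal substitutions preserve this class of factors and its complement. By uniqueness of exponents, $g_2(xD_a)=c\,g_2(xD_b)$ for a constant $c$. So every monomial $x^\alpha$ of $g_2$ has $\delta^\alpha=c$, and $g_2$ is a single monomial by Assumption 1.3. As $g$ has no zero on $\Delta$, $g_2$ is constant.

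Thus $g^{1/k}$ is a geometric mean of positive linear forms, so it is concave. By Lemma 5 it is also convex. Hence $g=(x\mathbf y)^k$ with $\mathbf y$ positive, and $\mathcal Lh=h$ becomes

$$\sum_o\lambda_o(xD_o\mathbf y)^k=(xT^{-1}\mathbf y)^k.$$

At a positive $x$, the Hessian of the right side has rank at most one. The Hessian of the left side is a positive combination of the matrices $(D_o\mathbf y)(D_o\mathbf y)^\top$. It has rank at least two, because $D_a\mathbf y$ and $D_b\mathbf y$ are not parallel. This is a contradiction. ∎

**Proof of Corollary 2.** Both listed cases have the form (2). Conversely, suppose that $Q$ is an HMM. By Theorem 8 and Lemma 6, $q$ is a power steer with $k\le1$. If $k=0$, all $W\mathbf p_o$ are parallel, so $W$ has rank one.

If $k=1$, write $h(x)=x\mathbf h$ with $\mathbf h$ positive. Then

$$(xW\mathbf p_o)(x\mathbf h)=\lambda_o(xD_oT\mathbf h)(xW\mathbf 1).$$

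At least one of $D_aT\mathbf h$ and $D_bT\mathbf h$ is not parallel to $\mathbf h$. By unique factorization, we may scale so that $\mathbf h=W\mathbf 1$. Every $\mathbf p_o$ is then an eigenvector of $\operatorname{diag}(T\mathbf h)^{-1}W$.

A matrix with $n+1$ eigenvectors in general position is scalar. So $W=\lambda\operatorname{diag}(T\mathbf h)$ for a scalar $\lambda$, and $\mathbf h=\lambda T\mathbf h$. Multiplying by a stationary distribution of $T$ gives $\lambda=1$. ∎

**Proof of Corollary 3.** Both listed models are HMMs. Conversely, suppose that $Q$ is an HMM. Again $q$ is a power steer with $k\le1$. If $k=1$, put $\mathbf y=T\mathbf h$. For $o\ne o'$,

$$\frac{\lambda_o\,xD_o\mathbf y}{\lambda_{o'}\,xD_{o'}\mathbf y}=\prod_j(x\mathbf p_j)^{A_{oj}-A_{o'j}}.$$

The two linear forms on the left are not proportional. By uniqueness of exponents, $D_o\mathbf y=\operatorname{diag}(\mathbf y)\mathbf p_o$ is parallel to some $\mathbf p_j$. So $\operatorname{diag}(\mathbf y)$ permutes finitely many positive rays, and one of its powers fixes them. Hence $\mathbf y$ is constant and $\mathbf h=\mathbf y$.

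For both values of $k$, we now have $q_o=\lambda_o(x\mathbf p_o)^k$ on $\Delta$. Comparing $q_o/q_{o'}$ with (5), the exponents must agree, which leaves $\lambda_o/\lambda_{o'}=1$. So $Q$ is uniform or equals $P$. ∎

**Proof of Theorem 4.** Consider the analytic function

$$F(x)=\det\big(Q_{x*w}(v)\big)_{w,v\in\mathcal V^L}$$

on the positive orthant. It suffices to show that $F$ is not identically zero. Then $F(\pi)\ne0$ for almost every $\pi$. Also, the functions $S_v1$ with $|v|=L$ are independent, so (6) gives $r_L=|\mathcal V|^L$.

Write $F=\Phi\big((\xi_u)_u\big)$ as a polynomial in the vectors $\xi_u=q(x*u)$, for $L\le|u|<2L$. Each $\xi_u$ occurs in only one row, and at most once in each entry. So $\Phi$ is affine in each $\xi_u$ separately. By (5),

$$\xi_u(o)=\frac{X_{u,o}}{\sum_{o'}X_{u,o'}},\qquad X_{u,o}=\prod_j(xM_{uj}\mathbf 1)^{A_{oj}}.$$

These functions are meromorphic on the universal cover of the complement of the hyperplanes $\{xM_{uj}\mathbf 1=0\}$ in $\mathbb C^n$. The hyperplanes are distinct, so the complement contains loops with any prescribed winding numbers $m_{uj}$ around them. Continuation along such a loop multiplies $X_{u,o}$ by

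$$\chi_o(m_u)=\exp\Big(2\pi i\sum_jA_{oj}m_{uj}\Big).$$

Suppose that $F\equiv0$. Then all its continuations vanish. Fix a positive $x$ at which none of the countably many continued denominators vanishes. At this $x$, the polynomial $\Phi$ vanishes on $\prod_u\Xi_u$, where $\Xi_u$ is the set of vectors $\big(\chi_o(m)X_{u,o}\big)_o$, $m\in\mathbb Z^{\mathcal V}$, each normalized to have sum one.

By the hypothesis on $A$, the $\chi_o$ are distinct characters of $\mathbb Z^{\mathcal V}$, so they are linearly independent. Thus $\Xi_u$ spans $\mathbb C^{\mathcal V}$, and its affine hull contains every vector with sum one. As $\Phi$ is separately affine, it vanishes for every choice of probability vectors $\xi_u$.

Now choose $\xi_u$ to be the rule that copies the word $L$ positions back. The matrix becomes the identity, so $\Phi=1$. This is a contradiction. ∎

**Proof of Corollary 5.** By Theorem 8, $q$ is a power steer. At a vertex, (2) gives $q_o(\iota_s)\propto\lambda_oB(s,o)^k$. Hence

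$$\frac{q_a(\iota_1)\,q_b(\iota_2)}{q_b(\iota_1)\,q_a(\iota_2)}=(\delta_1/\delta_2)^k.\tag{7}$$

For the unsteered model this ratio is $\delta_1/\delta_2$. The hypothesis gives $|k-1|<1$, so $k=1$. Now apply (3) with $h(\pi)=1$. ∎

## D Proofs for Section 5

In this section $M_a$ is primitive. So $M_a^N/\rho^N\to\mathbf y\ell$, where $\rho$ is its Perron root, and $\mathbf y$ and $\ell\in\Delta$ are positive. By Theorem 8, $r_L$ is unbounded.

### D.1 Proof of Theorem 6

We will find two texts $u_1,u_2$ of a common length $N+1$ such that

$$K=S_{u_1}\mathcal H\cap S_{u_2}\mathcal H$$

is finite-dimensional. This suffices. Both spaces $S_{u_i}\mathcal H_L$ lie in $\mathcal H_{L+N+1}$ and have dimension $r_L$, so

$$r_{L+N+1}-\dim K\ge2\,(r_L-\dim K).$$

Once $r_L$ exceeds $\dim K$, it grows exponentially.

**A common complex domain.** Let

$$\Omega=\{x\in\mathbb C^n:\ x_s\ne0\text{ and }|\arg x_s|<\theta\text{ for all }s\}.$$

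For $x\in\Omega$, the point $x/x\mathbf 1$ is within $O(\theta)$ of $\Delta$. So for small $\theta$, every $q_o$ extends holomorphically to $\Omega$. A narrow sector is a convex cone, and $M_o$ is non-negative with no zero column, so $\Omega M_o\subset\Omega$. Hence every member of $\mathcal H$ is holomorphic on $\Omega$ and homogeneous of degree zero.

**Two texts that cover a line.** Take $u_1=aa^N$ and $u_2=ba^N$. Then $M_{u_i}/\rho^N\to\mathbf y_i\ell$, where $\mathbf y_1=D_aT\mathbf y$ and $\mathbf y_2=D_bT\mathbf y$ are positive and not parallel. We can therefore split $\pi=\xi_0+\xi_0'$ into real vectors with $\xi_0\mathbf y_2=0$ and $\xi'_0\mathbf y_1=0$.

The vectors $(\xi_0+\zeta\xi_0')\mathbf y_1\ell$ and $(\xi_0/\zeta+\xi_0')\mathbf y_2\ell$ are positive and do not depend on $\zeta$. So we can fix $N$ large enough that, for all real $(\xi,\xi')$ near $(\xi_0,\xi_0')$,

$$\gamma_1(\zeta):=(\xi+\zeta\xi')M_{u_1}\in\Omega\quad\text{for }|\zeta|\le2,$$

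$$\gamma_2(\zeta):=(\xi/\zeta+\xi')M_{u_2}\in\Omega\quad\text{for }\tfrac12\le|\zeta|\le\infty.$$

**Bounding the dimension.** Assume $K\ne0$, and fix a nonzero $g=S_{u_1}g_1=S_{u_2}g_2$ in $K$, with $g_i\in\mathcal H$. Choose $x^0\in\Delta$ near $\pi$ with $g(x^0)\ne0$. Let $\xi'$ range over a small real ball around $\xi_0'$, and put $\xi=x^0-\xi'$.

Take any $f=S_{u_1}f_1=S_{u_2}f_2$ in $K$, with $f_i\in\mathcal H$. The factors $Q_x(u_i)$ cancel in $f/g$. So near $\zeta=1$,

$$\frac fg(\xi+\zeta\xi')=\frac{f_1}{g_1}\big(\gamma_1(\zeta)\big)=\frac{f_2}{g_2}\big(\gamma_2(\zeta)\big).$$

The last two expressions agree on the annulus $\frac12<|\zeta|<2$. Together they define a meromorphic function on the Riemann sphere, which is a rational function of $\zeta$.

Let $d(\xi')$ count, with multiplicity, the zeros of $g_1\circ\gamma_1$ in $|\zeta|\le1$ and of $g_2\circ\gamma_2$ in $1\le|\zeta|\le\infty$. This number is finite and does not depend on $f$. It bounds the number of poles of the rational function.

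For some integer $d$, the set $\Xi=\{\xi':d(\xi')\le d\}$ is not Lebesgue-null. Suppose that the Taylor series of $f$ at $x^0$ has no terms of degree at most $d$. For $\xi'\in\Xi$, the rational function has at most $d$ poles and a zero of order greater than $d$, so it vanishes identically. Every homogeneous Taylor term of $f$ then vanishes on $\Xi$, which forces $f=0$.

So $K$ embeds in the space of polynomials of degree at most $d$, and $\dim K\le\binom{n+d}{n}$. ∎

### D.2 Proof of Theorem 7

We use one concentration bound. Let $(\mathcal F_t)$ be a filtration, and consider at most $L$ variables $X_t\in[0,1]$, where $X_t$ is $\mathcal F_{t+p}$-measurable. Split the sum below by $t$ modulo $p$ and apply the Azuma–Hoeffding inequality to each part. This gives

$$\Pr\Big(\Big|\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal F_t]\big)\Big|>\varepsilon L\Big)\le2p\,e^{-\varepsilon^2L/(2p^2)}.\tag{8}$$

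**The test.** Choose texts $v_0,\dots,v_m$ of a common length such that the functions $S_{v_j}1$ are independent. By Lemma 3 with $x^0=\ell$, there are texts $w_0,\dots,w_m$ such that the matrix $C_{ij}=Q_{\ell*w_i}(v_j)$ is invertible. Fix $\eta>0$ such that every matrix within $3\eta$ of $C$, entrywise, is invertible.

The beliefs $x*a^N$ tend to $\ell$ uniformly on $\Delta$. By prefixing copies of $a$ to the $w_i$, we obtain texts $u_i$ of a common length with

$$|Q_{x*u_i}(v_j)-C_{ij}|\le\eta\quad\text{for all }x\in\Delta.$$

In a text of length $L$, consider the positions $|u_0|\le t\le L-|v_0|$. Let $U_{ti}$ indicate that $u_i$ ends at $t$, and let $V_{tj}$ indicate that $v_j$ starts at $t+1$. Put

$$N_i=\sum_tU_{ti},\qquad N_{ij}=\sum_tU_{ti}V_{tj},\qquad\gamma=\kappa^{|u_0|}/2.$$

Let $\mathcal E$ be the event that $N_i\ge\gamma L$ and $|N_{ij}/N_i-C_{ij}|\le2\eta$ for all $i,j$.

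**Under $Q$.** Given any past, the next words spell $u_i$ with probability at least $2\gamma$. Given the first $t$ words, the mean of $U_{ti}V_{tj}$ is within $\eta U_{ti}$ of $C_{ij}U_{ti}$. By (8), outside an event of exponentially small probability,

$$N_i\ge\gamma L\quad\text{and}\quad|N_{ij}-C_{ij}N_i|\le\eta N_i+\eta\gamma L\le2\eta N_i.$$

So $\mathcal E$ holds.

**Under $R$.** Let $\sigma_t$ be the hidden state that emits word $t+1$. Let $\mathcal F_t$ be generated by the first $t$ words and by $\sigma_0,\dots,\sigma_t$. Write $R_\sigma$ for the HMM started at state $\sigma$. The matrix

$$\widehat N_{ij}=\sum_t\mathbb E[U_{ti}V_{tj}\mid\mathcal F_t]=\sum_\sigma\Big(\sum_{t:\,\sigma_t=\sigma}U_{ti}\Big)R_\sigma(v_j)$$

has rank at most $m$. By (8), all $|N_{ij}-\widehat N_{ij}|$ are at most $\eta\gamma L$ outside an event of exponentially small probability, uniformly in $R$. If these bounds and $\mathcal E$ both held, the singular matrix $(\widehat N_{ij}/N_i)$ would be within $3\eta$ of $C$. This is impossible, so $R(\mathcal E)$ is exponentially small. ∎

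## E Validity of Assumptions

**The assumptions are generic.** Positive $\pi$ and invertible $T$ are standard conditions in HMM learning (Hsu et al., 2009). Assumption 1.3 excludes countably many relations, and each holds on a null set of emission matrices. So Assumption 1 holds for every positive $\pi$, every invertible $T$ and almost every $B$.

For Theorem 4, fix distinct texts $w,w'$ and cancel their common prefix, using invertibility. They now begin with different words, or exactly one is empty. Parallelism of $M_w\mathbf 1$ and $M_{w'}\mathbf 1$ is a polynomial condition on $(T,B)$. When all rows of $T$ are equal, $M_w\mathbf 1$ is parallel to $\mathbf p_{w_1}$ for nonempty $w$. The condition then fails if $\mathbf 1$ and the $\mathbf p_o$ are pairwise non-parallel. So it holds only on a null set, and there are countably many pairs $w,w'$.

**Analyticity cannot be weakened to smoothness.** Take $\mathcal V=\{a,b\}$ and

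$$\pi=(\tfrac58,\tfrac38),\qquad T=\begin{pmatrix}5/8&3/8\\3/8&5/8\end{pmatrix},\qquad B=\begin{pmatrix}2/3&1/3\\1/4&3/4\end{pmatrix}.$$

Assumption 1 holds with $\delta=(2,\frac13)$. The coordinate $y=x_1-x_2$ is updated by

$$y\mapsto\frac14\cdot\frac{y+\beta_o}{1+\beta_oy},\qquad\beta_a=\tfrac5{11},\quad\beta_b=-\tfrac5{13}.$$

So $|y|\le\frac14$ always, with $y>0.03$ after $a$ and $y<-0.03$ after $b$. A $C^\infty$ head can set $q_a=\frac23$ on the first region and $q_a=\frac13$ on the second. It generates a two-state Markov chain. No analytic steer generates this chain: Lemma 3, applied to $(q_a-\frac13)(q_a-\frac23)$, would force $q_a$ to be constant.

**Assumptions 1.2 and 1.3 cannot be dropped.** If $T$ has rank one, the belief is constant after the first word, and every steer gives an HMM.

For Assumption 1.3, run two independent copies of the HMM above, emitting pairs of words. Assumptions 1.1 and 1.2 still hold. Consider the steer that keeps the first copy's prediction and makes the second word uniform. It generates an HMM. It is not a power steer, since the vertex ratio (7) would give $k=1$ for the first copy and $k=0$ for the second.
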